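# Every Binary Target Admits a Rapidly Mixing Flat-Histogram Partition

Claude

*Autonomous unpublished manuscript*

Stochastic approximation Monte Carlo (SAMC) and the Wang–Landau algorithm reweight the subregions of a partition of the sample space. With the usual partition by energy, the resulting chain can be exponentially slow. In this article we show that every distribution on $\{0,1\}^n$ has a partition into $O(n)$ subregions whose flat-histogram chain, using single flips, has relaxation time $O(n^2)$. This chain estimates every expectation with asymptotic variance $O(n^2)$ times that of independent sampling. When the histogram need not be flat, we determine the worst-case optimum. The relaxation time has order $n+n^2/\log^2M$ if the importance weights must be bounded by $M\ge2$, and the best variance factor is $(4+o(1))n^2$. For densities on $\mathbb R^d$ dominated by a Gaussian mixture with bounded locations and scales, a multiscale random walk attains relaxation time $O(d^2)$, up to logarithms of the scale ratio, and no symmetric proposal improves this order in the worst case. The partitions come from smoothing the target and may be expensive to evaluate. For a family of binary targets and their conditional distributions, good partitions can be computed in polynomial time if and only if the normalizing constants can be approximated in polynomial time. All results concern the chain with its weights fixed at their limits.

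KEY WORDS: Curse of dimensionality; Importance sampling; Markov chain Monte Carlo; Reaction coordinate; Spectral gap; Wang–Landau algorithm.

## 1. INTRODUCTION

Consider the estimation of expectations under a distribution
$$p(x)=p_0(x)/Z,\qquad x\in\mathcal X, \tag{1}$$
where $p_0$ can be evaluated and $Z$ is unknown. If $p$ has separated modes, then a Metropolis chain with local moves may need a time exponential in the dimension. The algorithm of Wang and Landau (2001) and the SAMC algorithm of Liang, Liu, and Carroll (2007) respond by changing the distribution that is simulated. The user supplies a working function $\psi$, a partition $E_1,\dots,E_m$ of $\mathcal X$, and a desired sampling distribution $\pi=(\pi_1,\dots,\pi_m)$. SAMC learns $g_i=\int_{E_i}\psi$ up to a common factor, and in the limit it samples from
$$\hat q(x)=\sum_{i=1}^m\pi_i\frac{\psi(x)}{g_i}I(x\in E_i). \tag{2}$$
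We call (2) an *SAMC density*. When $\psi=1$ and $\pi$ is uniform, we call it a *flat-histogram density*.

Liang et al. (2007, sec. 4) asked two things of a trial density: bounded importance weights, and easy simulation by a conventional sampler. They described its construction for a general target as a long-standing problem, and proposed (2) with a partition by energy. Their Section 6 shows that this choice fails on the witch's hat distribution in high dimensions, which they repaired with an auxiliary variable. The choice of partition, known in physics as the choice of reaction coordinate, has rested largely on intuition (Fort, Jourdain, Kuhn, Lelièvre, and Stoltz 2015). This leaves a basic question. Does every target have a good partition, and how good is the best one?

Earlier work falls into two groups. The first fixes a family of bridging distributions. Rapid mixing then follows from assumptions on the target, such as a decomposition into a few well-behaved components (Madras and Piccioni 1999; Madras and Randall 2002; Ge, Lee, and Risteski 2018), and it can fail without them (Woodard, Schmidler, and Huber 2009). Related work optimizes the weights along a given coordinate (Trebst, Huse, and Troyer 2004) or the biasing potential of a diffusion (Chak, Lelièvre, Stoltz, and Vaes 2023).

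The second group designs the transitions as well. Sinclair and Jerrum (1989) sampled a binary target by a walk on the tree of partial configurations. The closest result to ours is due to Olesker-Taylor and Zanetti (2024). On any finite connected graph, they built a chain with nearly the prescribed stationary distribution and a relaxation time of the order of the squared diameter. Replacing their transitions by single-flip Metropolis moves loses up to a factor of $n$. Thus their result gives a trial density on $\{0,1\}^n$ with relaxation time $O(n^3)$.

We keep the conventional proposal and find the optimal order, together with its dependence on the weight bound and the sharp constant for the variance. We show that a flat histogram on $O(n)$ subregions attains order $n^2$, and we treat continuum systems. No bound on the relaxation time involves the number of modes or the heights of the barriers.

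Section 2 describes the partitions and states the upper bounds. Section 3 gives three examples that provide the lower bounds. Section 4 determines when good partitions can be computed, and Section 5 contains a brief discussion. The theorems are proved in the Appendix.

## 2. PARTITIONS FROM THE SMOOTHED TARGET

### 2.1 The Construction

Integrals are taken with respect to counting or Lebesgue measure, and $C$ denotes absolute constants. Fix a symmetric proposal density $Q(x,y)$. For an integrable $f\ge0$, put
$$\mathcal E_f(\varphi)=\frac12\iint\min\{f(x),f(y)\}\,Q(x,y)\{\varphi(x)-\varphi(y)\}^2\,dx\,dy. \tag{3}$$
When $f$ is a probability density, this is the Dirichlet form of its Metropolis chain. We judge a trial density $q$ by three numbers:

- The *weight bound* is any $M$ with $p\le Mq$.
- The *relaxation time* $T(q)$ is the least $T$ such that $\operatorname{var}_q\varphi\le T\mathcal E_q(\varphi)$ for all bounded $\varphi$.
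- The *variance factor* is $\tau(q)=\sup_h\sigma^2(h)/\operatorname{var}_ph$. Here $\sigma^2(h)$ is the asymptotic variance of $\sum_th(x_t)w_t/\sum_tw_t$, where $(x_t)$ is the Metropolis chain for $q$ and $w_t=p_0(x_t)/q(x_t)$.

Thus $\tau(q)$ is the number of iterations worth one independent draw from $p$, for the worst integrand.

**The smoothing construction.**

1. Add increasing amounts of noise to the target, obtaining densities $\bar f_u$, $0\le u\le1$, that end at a fixed reference density $\bar f_1=\nu$.
2. For a distribution $F$ on $[0,1]$ and a number $a\in(0,1)$, set
$$q=(1-a)\int\bar f_u\,dF(u)+a\nu. \tag{4}$$
3. Partition $\mathcal X$ into bands of width $b$ of the function $\xi=\log(q/\psi)$. Discard null bands, and set $\pi_i=\int_{E_i}q$.

The noise in step 1 is the forward process of diffusion models (Sohl-Dickstein, Weiss, Maheswaranathan, and Ganguli 2015). We space the noise levels by thermodynamic length (Gelman and Meng 1998; Sivak and Crooks 2012). Heating a target changes the relative masses of its modes, whereas adding noise preserves them. Each mode therefore receives its own passage to $\nu$, with capacity proportional to its mass, and exponentially many passages cost no more than one.

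### 2.2 Binary Systems

Let $\mathcal X=\{0,1\}^n$ with $n\ge2$, and let $Q$ flip one uniformly chosen coordinate. This setting includes autologistic models with interactions of either sign, and variable selection with add and delete moves. We take $\nu$ uniform and
$$\bar f_u(x)=\sum_zp(z)\,t^{|x-z|}(1-t)^{n-|x-z|},\qquad t=u^2/2, \tag{5}$$
where $|x-z|$ is the Hamming distance.

**Theorem 1.** Let $p$ be any distribution on $\{0,1\}^n$. Let $\psi$ be any positive function, and put $\Delta=\max\log\psi-\min\log\psi$.

(a) For every $M\ge2$, there is an SAMC density with $m\le C(n+\Delta)$ subregions such that
$$p\le M\hat q\qquad\text{and}\qquad T(\hat q)\le C\Big(n+\frac{n^2}{\log^2M}\Big).$$

(b) There is an SAMC density with $m\le Cn(n+\Delta)$ subregions such that $p\le Cn\hat q$ and $\tau(\hat q)\le4n^2+Cn$.

The choice $\psi=1$ gives $\Delta=0$. The choice $\psi=p_0$, if $p_0$ is positive, makes $\Delta$ the range of the energy.

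Theorem 1 uses the freedom of SAMC to prescribe unequal frequencies. Simply flattening the histogram can create traps, because it magnifies bands of tiny mass. The next theorem avoids this by padding the light bands and splitting the heavy ones.

**Theorem 2.** For every distribution $p$ on $\{0,1\}^n$, there is a partition into at most $Cn$ subregions whose flat-histogram density satisfies
$$p\le Cn\hat q,\qquad T(\hat q)\le Cn^2,\qquad \tau(\hat q)\le Cn^2.$$

### 2.3 Continuum Systems

Let $\mathcal X=\mathbb R^d$. We assume that, for some $M_0$, some $0<s\le R$, and some probability measure $\mu$,
$$p(x)\le M_0\int N(x;z,t^2I)\,\mu(dz,dt),\qquad \mu\{\|z\|\le R\sqrt d,\ s\le t\le R\}=1. \tag{6}$$
Put $L=\lfloor\log_2(2R/s)\rfloor+1$ and $\nu=N(0,4R^2I)$. The proposal draws $j$ uniformly from $\{0,\dots,L-1\}$ and then draws $y\sim N(x,\sigma_j^2I)$, where $\sigma_j=2^{1-j}R/\sqrt d$.

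**Theorem 3.** Assume (6). Let $\psi$ be positive, with $\Delta=\sup\log(\psi/\nu)-\inf\log(\psi/\nu)<\infty$. For the foregoing proposal, there is an SAMC density with $m\le C(dL+\Delta)$ subregions such that
$$p\le2M_0\hat q,\qquad T(\hat q)\le Cd^2L^3,\qquad\tau(\hat q)\le CM_0d^2L^3.$$

*Remark.* Condition (6) restricts only the extent and the resolution of $p$. Suppose that $p$ is bounded and vanishes outside $[-R/2,R/2]^d$. For $0<r\le R/2$, let $p^r(z)=\sup\{p(y):\|y-z\|_\infty<r\}$, and put $s=r/\sqrt{2d}$. By Markov's inequality, an $N(0,s^2I)$ vector has norm less than $r$ with probability at least $1/2$. Hence $p\le2\,p^r*N(0,s^2I)$, and (6) holds with $M_0=2\int p^r$.

## 3. THREE DEMONSTRATION EXAMPLES

The following bounds apply to all trial densities, whether or not they have the form (2).

**Theorem 4.** Let $q$ be a trial density with $p\le Mq$, where $M\ge2$.

(a) Let $p=(\delta_{\mathbf 0}+\delta_{\mathbf 1})/2$ on $\{0,1\}^n$, with single flips. Then
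$$T(q)\ge\max\Big\{\frac n2,\ \frac{n^2}{512\log^2M}\Big\},\qquad\tau(q)\ge4n^2-17n^{3/2}.$$

(b) Let $p=(\delta_{\mathbf 0}+\nu)/2$ on $\{0,1\}^n$, with any symmetric proposal. If $q$ takes at most $m+1$ values, then
$$T(q)\ge\frac1{4M}\Big(\frac{2^{n-2}}M\Big)^{1/m}.$$

(c) Let $p$ be any density with $v^2=\operatorname{var}_p(\log p)<\infty$, and put $D=\max\{0,v-\log M-1\}$. For any symmetric proposal, $T(q)\ge D^2/M$ and $\tau(q)\ge2D^2-M$. If $p$ is an equal mixture of two densities with finite entropies $H_1$ and $H_2$, then $v\ge(|H_1-H_2|-\log2)/2$.

*Example 1 (two opposite modes).* Theorems 1 and 4(a) together give
$$\sup_p\ \inf_{q\ge p/M}T(q)\asymp n+\frac{n^2}{\log^2M}\quad(M\ge2),\qquad \sup_p\ \inf_q\tau(q)=(4+o(1))n^2. \tag{7}$$
SAMC densities attain both. Once the partition is well chosen, no landscape is asymptotically harder than two opposite points.

The order $n^2$ is needed for every target with widely separated modes. Suppose that two sets of probability at least $c$ lie at distance at least $cn$, and let $\varphi$ be the distance to the first. Then $\mathcal E_q(\varphi)\le1/2$ and $\operatorname{var}_p\varphi\ge c^4n^2$, so $T(q)\ge2c^4n^2/M$.

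*Example 2 (a binary witch's hat).* For the target of Theorem 4(b), an SAMC density with $\psi=1$ or $\psi=p_0$ takes at most $m+1$ values. Polynomial bounds on both $M$ and $T$ therefore require $m\ge cn/\log n$ for some $c>0$. The energy partition has $m=2$ and fails exponentially. The number of subregions in Theorem 2 is optimal up to a logarithm.

*Example 3 (the witch's hat).* Let $p$ be any mixture of the uniform densities on $[0,1]^d$ and $[0,\alpha]^d$, with $\alpha\le1/2$. This is the example of Liang et al. (2007, sec. 6). The remark after Theorem 3 applies with $R=2$, $r=\alpha/(2d)$, and $M_0\le2e$. We obtain bounded weights and relaxation time $O(d^2\log^3(d/\alpha))$, without an auxiliary variable. For the equal mixture and fixed $M$, Theorem 4(c) gives a lower bound of order $d^2\log^2(1/\alpha)$ as $d\to\infty$.

Likewise, the equal mixture of $N(0,s^2I)$ and $N(0,R^2I)$ satisfies (6) with $M_0=1$, and its entropies differ by $d\log(R/s)$. Thus for fixed $R/s>1$ and bounded weights, the order $d^2$ in Theorem 3 is optimal among all symmetric proposals.

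## 4. USE OF STOCHASTIC APPROXIMATION MONTE CARLO IN APPROXIMATE COUNTING

The sum (5) has exponentially many terms. We now show that the computational difficulty of finding good partitions is exactly that of approximating normalizing constants.

Consider a family of inputs. An input of length $N\ge n$ specifies a nonnegative rational function $p_0$ on $\{0,1\}^n$ that can be evaluated in time polynomial in $N$. Let $Z(x_1,\dots,x_k)$ be the sum of $p_0$ over the configurations with the given prefix. A *fully polynomial randomized approximation scheme* (FPRAS) estimates such a sum within relative error $\varepsilon$, with probability at least $3/4$, in time polynomial in $N$ and $1/\varepsilon$.

**Theorem 5.** For any such family, the following are equivalent:

(a) The sums $Z(x_1,\dots,x_k)$, $0\le k\le n$, admit an FPRAS.

(b) There is a randomized algorithm that takes an input, a prefix, and $\delta>0$, runs in time polynomial in $N$ and $1/\delta$, and returns a circuit computing a subregion index $J(x)$ on the remaining coordinates, together with positive rational weights $c_1,\dots,c_m$. If the prefix has a positive sum, then with probability at least $1-\delta$ the density $\hat q\propto c_{J(x)}$ has its weight bound for the conditional target, and its single-flip relaxation time, both bounded by a fixed polynomial in $N$.

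When (a) holds, one can take $m=O(n)$, $M=24$, and $T(\hat q)=O(n^3)$.

So whenever any method approximates these sums efficiently, a single-flip chain of the form (2) is efficient too. Examples are the solutions of linear systems over GF(2) and the perfect matchings of bipartite graphs (Jerrum, Sinclair, and Vigoda 2004). The proof folds the tree walk of Sinclair and Jerrum (1989) onto the original sample space.

## 5. DISCUSSION

For binary systems, bounded weights and rapid mixing can always be achieved together by the form (2), and (7) gives the price. The same holds for continuum systems under (6), where one factor of $L$ separates our upper and lower bounds.

Two-point targets are nearly extremal for every symmetric proposal on a finite space. Suppose that each pair $x,y$ has a trial density $q_{xy}$ with $\{\varphi(x)-\varphi(y)\}^2/4\le K\mathcal E_{q_{xy}}(\varphi)$ for all $\varphi$. By (A.5), the density $q=\sum p(x)p(y)q_{xy}$ then satisfies $\operatorname{var}_p\varphi\le2K\mathcal E_q(\varphi)$, whatever $p$ is.

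Our results have two limitations. We have not bounded the time that SAMC needs to learn its weights. Also, Theorems 1–3 count iterations and not the work of locating a state in the partition. By Theorem 5, that work cannot always be polynomial unless the associated counting problems are tractable.

## APPENDIX: THEORETICAL RESULTS ON SMOOTHED PARTITIONS

Section A.1 states a general theorem, and Section A.2 collects the existing results that we use. Sections A.3–A.6 contain the proofs. We write $f\varphi=\int f(x)\varphi(x)\,dx$.

### A.1 A Theorem for Mixtures of Ladders

A *ladder* with constants $(T_0,\ell)$ is a family of probability densities $f_u$, $0\le u\le1$, with $f_1=\nu$, such that for every bounded $\varphi$ the map $u\mapsto f_u\varphi$ is absolutely continuous and
$$\operatorname{var}_{f_u}\varphi\le T_0\,\mathcal E_{f_u}(\varphi)\ \text{ for all }u,\qquad(\partial_uf_u\varphi)^2\le\ell^2\mathcal E_{f_u}(\varphi)\ \text{ for almost all }u.$$

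**Theorem A.1.** Let $f_{z,u}$ be a jointly measurable family of ladders with common constants $(T_0,\ell)$ and common endpoint $\nu$. Let $\mu$ be a probability measure on the labels $z$, and put $\bar f_u=\int f_{z,u}\,\mu(dz)$. Let $F$ consist of an atom at 0 and a positive density $\rho$ on $(0,1]$. Suppose that
$$\int y^2\,dF\le H\int_0^1y'^2\rho\,du \tag{A.1}$$
for all absolutely continuous $y$ with $y(1)=0$. Then the density (4) satisfies $T(q)\le T_0+H\ell^2$. Moreover, for bounded $\varphi$,
$$\int(f_{z,0}\varphi-\nu\varphi)^2\,\mu(dz)\le\frac{\ell^2}{1-a}\Big(\int_0^1\frac{du}{\rho}\Big)\mathcal E_q(\varphi). \tag{A.2}$$

### A.2 Existing Results on Metropolis Chains

*Asymptotic variance.* Let $P$ be the Metropolis kernel for $q$, and let $\eta=(p/q)(h-ph)$. With inner products in $L^2(q)$, the asymptotic variance is (Kipnis and Varadhan 1986)
$$\sigma^2(h)=\langle\eta,(I+P)(I-P)^{-1}\eta\rangle=2\langle\eta,(I-P)^{-1}\eta\rangle-\langle\eta,\eta\rangle.$$
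These forms are defined spectrally and may be infinite. For $\zeta$ of mean 0,
$$\langle\zeta,(I-P)^{-1}\zeta\rangle=\sup_\varphi\langle\zeta,\varphi\rangle^2/\mathcal E_q(\varphi).$$
Define $\kappa(q)=\sup_\varphi\operatorname{var}_p\varphi/\mathcal E_q(\varphi)$. We have $\langle\eta,\varphi\rangle=\operatorname{cov}_p(h,\varphi)$. If $p\le Mq$, then also $\langle\eta,\eta\rangle\le M\operatorname{var}_ph$ and $\operatorname{var}_p\varphi\le M\operatorname{var}_q\varphi$. Hence
$$2\kappa(q)-M\le\tau(q)\le2\kappa(q)\le2MT(q). \tag{A.3}$$

*Comparison.* If $c_1\le q'/q\le c_2$, then $\mathcal E_{q'}\ge c_1\mathcal E_q$ and $\operatorname{var}_{q'}\le c_2\operatorname{var}_q$. Therefore
$$T(q')\le(c_2/c_1)T(q),\qquad\kappa(q')\le\kappa(q)/c_1. \tag{A.4}$$

*Mixtures.* The minimum of two integrals is at least the integral of the minimum. As in Madras and Randall (2002), this gives
$$\mathcal E_{\int f_z\,\mu(dz)}(\varphi)\ge\int\mathcal E_{f_z}(\varphi)\,\mu(dz). \tag{A.5}$$

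*Gaussian targets.* There is an absolute constant $C$ such that the Metropolis chain with target $N(0,I_d)$ and proposal $N(x,\sigma^2I_d)$ has relaxation time at most $Cd$ whenever $1\le\sigma\sqrt d\le2$. This is a special case of theorem 1 of Andrieu, Lee, Power, and Wang (2024).

### A.3 Proof of Theorem A.1

Put $y_z(u)=f_{z,u}\varphi-\nu\varphi$ and $e_z(u)=\mathcal E_{f_{z,u}}(\varphi)$. Then $y_z(1)=0$, $y_z'^2\le\ell^2e_z$, and
$$f_{z,u}(\varphi-\nu\varphi)^2=\operatorname{var}_{f_{z,u}}\varphi+y_z(u)^2\le T_0e_z(u)+y_z(u)^2.$$
Integrate against $F$ and $\mu$, and apply (A.1) and then (A.5):
$$\operatorname{var}_q\varphi\le q(\varphi-\nu\varphi)^2\le(T_0+H\ell^2)\Big\{(1-a)\iint e_z\,dF\,d\mu+a\mathcal E_\nu(\varphi)\Big\}\le(T_0+H\ell^2)\mathcal E_q(\varphi).$$
For any $y$ with $y(1)=0$, the Cauchy–Schwarz inequality gives
$$y(u)^2\le\Big(\int_0^1\frac{du}{\rho}\Big)\int_0^1 y'^2\rho\,du.$$
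Applying this to $y_z(0)$ and using (A.5) proves (A.2). ∎

The last display also shows that (A.1) always holds with $H=\int du/\rho$.

For $F(u)=e^{-k(1-u)}$, one can take $H=4/k^2$. Indeed $\rho=kF$, and integration by parts gives
$$\int y^2dF=-2\int_0^1yy'F\,du\le\frac2k\Big(\int y^2dF\Big)^{1/2}\Big(\int_0^1y'^2\rho\,du\Big)^{1/2}.$$

### A.4 Proofs of Theorems 1–3

*Passing to a partition.* In step 3 of the construction, $q/\psi$ varies by a factor of at most $e^b$ on $E_i$, and $\pi_i/g_i$ is its $\psi$-weighted average there. Also $q\ge a\nu$. Starting the bands at $\inf\xi$, we obtain
$$e^{-b}\le\frac{\hat q}q\le e^b,\qquad m\le1+\frac{\Delta+\log\sup(q/\nu)+\log(1/a)}b. \tag{A.6}$$

*The binary ladder.* Let $f$ be the law of $z\in\{0,1\}^n$ after coordinate $i$ is flipped with probability $t_i\le1/2$, independently over $i$. Write $\operatorname{var}_i$ for the variance conditional on all coordinates except the $i$th. From (3) and the Efron–Stein inequality,
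$$\mathcal E_f(\varphi)=\sum_i\frac{f(\operatorname{var}_i\varphi)}{n(1-t_i)}\ge\frac{\operatorname{var}_f\varphi}{n(1-\min_it_i)}. \tag{A.7}$$
For any smooth family with Fisher information $\mathcal I(u)$, the Cauchy–Schwar z inequality gives
$$(\partial_uf_u\varphi)^2\le\mathcal I(u)\operatorname{var}_{f_u}\varphi. \tag{A.8}$$
Take all $t_i$ equal to $t=u^2/2$. Then $\mathcal I(u)=u^2n/\{t(1-t)\}=2n/(1-t)$. By (A.7) and (A.8), we obtain a ladder $f_{z,u}$ starting at $\delta_z$, with
$$T_0=n,\qquad\ell^2=2n^2.$$
With $\mu=p$, the mixture $\bar f_u$ is (5).

*Proof of Theorem 1.* For (a), take $F(u)=e^{-k(1-u)}$ with $k=(\log M)/3$, and take $a=1/5$ and $b=\log(5/4)$. Because $M^{2/3}\ge2^{2/3}>25/16$, we have
$$\hat q\ge\tfrac{16}{25}M^{-1/3}p\ge p/M.$$
Theorem A.1 and (A.4) give $T(\hat q)\le\frac{25}{16}(n+72n^2/\log^2M)$. The bound on $m$ follows from (A.6) and $q/\nu\le2^n$.

For (b), take $F(0)=1/n$, $\rho=1-1/n$, and $a=b=1/n$. Because $f_{z,0}=\delta_z$, inequality (A.2) gives $\kappa(q)\le2n^2(1-1/n)^{-2}$. Hence
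$$\tau(\hat q)\le4n^2e^{1/n}(1-1/n)^{-2}\le4n^2+Cn.$$
The remaining claims follow from $q\ge(1-1/n)p/n$ and (A.6). ∎

*Proof of Theorem 2.* For $n\le5$, use one subregion. For $n\ge6$, we construct a good trial density that can be cut into pieces of mass of order $1/n$, on each of which it is constant up to an absolute factor.

*Step 1: Removing heavy atoms.* Define $t_0\le1/2$ by $(1-t_0)^n=1/n$. For each $z$, start the binary ladder at $t=t_0$ and rescale $u$ linearly to $[0,1]$. The constants $(T_0,\ell)$ remain valid. These shortened ladders satisfy $f_{z,u}\le1/n$ everywhere and $f_{z,0}(z)=1/n$.

*Step 2: Padding.* Put $\omega_i=1/(n8^i)$, and let $K\ge0$ be the largest integer with $\omega_K\ge2^{3-n}$. Then
$$\omega_K<2^{6-n},\qquad K+1\le n/3,\qquad\sum_{i=0}^K8^i\le2^{n-1}.$$
Draw states uniformly without replacement, forming groups of sizes $8^i$ for $i=0,\dots,K$. Give each state of group $i$ a new label, carrying its full binary ladder and $\mu$-mass $\omega_i$. These labels use mass at most $1/3$. Distribute the rest over the shortened ladders in proportion to $p$.

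Define $q$ by (4), with $F(0)=\rho=1/2$ and $a=1/3$. Theorem A.1 gives $T(q)\le n+4n^2$.

The shortened density $f_{z,0}$ has coefficient at least $2p(z)/9$ in $q$, so $p\le9nq/2$. Moreover,
$$\{\varphi(z)-f_{z,0}\varphi\}^2\le n\operatorname{var}_{f_{z,0}}\varphi\le n^2\mathcal E_{f_{z,0}}(\varphi).$$
Together with (A.5) and (A.2), this yields
$$\operatorname{var}_p\varphi\le2\sum_zp(z)\{\varphi(z)-f_{z,0}\varphi\}^2+2\sum_zp(z)(f_{z,0}\varphi-\nu\varphi)^2\le(9+18)n^2\mathcal E_q(\varphi).$$
Thus $\kappa(q)\le27n^2$.

The noise kernel is symmetric and the padding states are distinct, so the padding labels contribute at most $\omega_0=1/n$ to $\bar f_u(x)$. The shortened ladders also contribute at most $1/n$. Hence $2^{-n}/3\le q\le2\omega_0$.

*Step 3: Filling the bands.* Let $B_i=\{\omega_i/4<q\le2\omega_i\}$ for $i<K$, and let $B_K=\{q\le2\omega_K\}$. These sets partition $\mathcal X$, and
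$$\omega_i/192\le q\le2\omega_i\quad\text{on }B_i.$$
Consider a padding state $x$ in group $i$. Its own label contributes between $\omega_i/3$ and $2\omega_i/3$ to $q(x)$. Given the other padding states, all remaining contributions form a fixed function of total mass at most 1, and $x$ is uniform on at least $2^{n-1}$ states. By Markov's inequality, that function exceeds $\omega_i$ at $x$ with probability at most $2^{1-n}/\omega_i$. Otherwise $x\in B_i$.

A second application of Markov's inequality bounds the probability that some group has more than half of its states outside its band by
$$\sum_{i=0}^K\frac{2^{2-n}}{\omega_i}\le\frac87\cdot\frac{2^{2-n}}{\omega_K}\le\frac47.$$
We may therefore fix the padding so that each $B_i$ has at least $s_i=\lceil8^i/2\rceil$ states.

*Step 4: Splitting.* Split $B_i$ into subregions with at least $s_i$ and fewer than $2s_i$ states. Each has between $8^i/2$ and $8^i$ states, and so has $q$-mass between $1/(384n)$ and $2/n$. It follows that $n/2\le m\le384n$.

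On $B_i$, the flat-histogram density lies between $n\omega_i/m$ and $2n\omega_i/m$. Therefore $1/768\le\hat q/q\le768$ everywhere. The theorem follows from Step 2, (A.3), and (A.4). ∎

*Proof of Theorem 3.* For each $t\in[s,2R]$, some $j$ satisfies $1\le\sigma_j\sqrt d/t<2$. The form (3) is linear in $Q$. By the Gaussian result of Section A.2, every $N(z,t^2I)$ with $t$ in this range has relaxation time at most $T_0=CdL$.

For a label $(z,t)$ in (6), form a Gaussian path in three stages, each occupying one-third of $[0,1]$:

1. Increase the standard deviation geometrically from $t$ to $R$.
2. Move the mean linearly from $z$ to 0.
3. Increase the standard deviation geometrically from $R$ to $2R$.

The Fisher information for the log standard deviation is $2d$. Thus $\mathcal I(u)\le18dL^2$ in the first and third stages. In the second, $\mathcal I(u)=9\|z\|^2/R^2\le9d$. By (A.8), the path is a ladder with $\ell^2\le Cd^2L^3$.

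In the first two stages, a density with mean $z'$ and standard deviation $t'$ satisfies
$$\sup_x\frac{N(x;z',t'^2I)}{\nu(x)}=\Big(\frac{2R}{t'}\Big)^d\exp\frac{\|z'\|^2}{2(4R^2-t'^2)}\le\Big(\frac{2R}s\Big)^de^{d/6}.$$
In the third stage the ratio is at most $2^d$. Hence $\log\sup(q/\nu)\le CdL$.

Use the choices of $F$, $a$, and $b$ from Theorem 1(a), with $M=2$. Then $p\le M_0\bar f_0\le2M_0\hat q$. The other claims follow from Theorem A.1, (A.3), (A.4), and (A.6). ∎

### A.5 Proof of Theorem 4

*Part (a), relaxation time.* We may assume that $T=T(q)$ is finite. Let $\beta>0$ be the smaller of $q(x_1=0)$ and $q(x_1=1)$. The function $x_1$ has variance at least $\beta/2$ and Dirichlet form at most $\beta/n$. Hence $T\ge n/2$.

For the second bound we use the standard argument for exponential concentration (see Aida and Stroock 1994). Let $S(x)$ count the ones in $x$, and let $S_0$ be a median of $S$ under $q$. By symmetry, assume that $S_0\le n/2$. Define
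$$\varphi=e^{\theta(S-S_0)_+}-1,\qquad e^\theta-1=(8T)^{-1/2}.$$
Because $\varphi$ vanishes with probability at least $1/2$, we have $q\varphi^2\le2\operatorname{var}_q\varphi$. Bound the minimum in (3) by the value of $q$ at the endpoint with smaller $S$. This gives
$$q\varphi^2\le2T\mathcal E_q(\varphi)\le2T(e^\theta-1)^2\,q(\varphi+1)^2\le\tfrac12(q\varphi^2+1).$$
Thus $q\varphi^2\le1$. Because $q(\mathbf 1)\ge1/(2M)$, we obtain $e^{\theta n/2}\le1+\sqrt{2M}\le M^2$. Also $\theta\ge(32T)^{-1/2}$, because $T\ge1$. Therefore $T\ge n^2/(512\log^2M)$.

*Part (a), variance factor.* The claim is trivial for $n\le18$, so assume that $n>18$. Let $\varphi$ be a function of $S$. For each $1\le j<n/2$, let it increase by $\sqrt{n/j}$ from $j-1$ to $j$ and from $n-j$ to $n-j+1$. Let its other increments be 0.

On each edge with a nonzero increment, bound the minimum in (3) by the value of $q$ at the endpoint whose $S$ is nearer to $n/2$. A state with $S=j$ or $S=n-j$ is used for $j$ edges, so $\mathcal E_q(\varphi)\le1$. Furthermore,
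$$\varphi(\mathbf 1)-\varphi(\mathbf 0)\ge2\sqrt2\,n-4\sqrt n,\qquad|P\varphi-\varphi|\le\sqrt n.$$
Take $h(\mathbf 1)=1$ and $h(\mathbf 0)=-1$, so that $\operatorname{var}_ph=1$. The function $\eta$ is supported on two nonadjacent states, whence $\langle\eta,P\eta\rangle\ge0$. The identity
$$\frac{1+\lambda}{1-\lambda}=1+2\lambda+\frac{2\lambda^2}{1-\lambda}$$
now gives
$$\sigma^2(h)\ge2\langle P\eta,(I-P)^{-1}P\eta\rangle\ge2\operatorname{cov}_p(h,P\varphi)^2\ge2(\sqrt2\,n-3\sqrt n)^2\ge4n^2-17n^{3/2}.$$

*Part (b).* Every nondegenerate chain has $T\ge1/2$, so we may assume that $M<2^{n-2}$. We have $q(\mathbf 0)\ge1/(2M)$, whereas at least half of the states have $q\le2^{1-n}$.

List the values of $q$ in decreasing order, from $q(\mathbf 0)$ to the first value not exceeding $2^{1-n}$. There are at most $m$ successive ratios, so one is at least $G=(2^{n-2}/M)^{1/m}$. Let $A$ be the set of states above this gap. Then $\mathcal E_q(I_A)\le q(A)/G$ and $q(A^c)\ge p(A^c)/M\ge1/(4M)$. Testing with $I_A$ proves the claim.

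*Part (c).* Following the idea of Caracciolo, Pelissetto, and Sokal (1994), we test with $\log q$. Because $x^2e^{-x}\le1$ for $x\ge0$, every truncation $\varphi$ of $\log q$ to a bounded interval satisfies
$$\mathcal E_q(\varphi)\le\iint_{0<q(y)<q(x)}q(y)\log^2\frac{q(x)}{q(y)}\,Q(x,y)\,dx\,dy\le1.$$
The positive part of $\log(p/q)$ is at most $\log M$. The square of its negative part is at most $q/p$, whose $p$-integral is at most 1. Hence $\log(p/q)$ has $L^2(p)$ norm at most $\log M+1$, and $\operatorname{var}_p(\log q)\ge D^2$. Removing the truncation gives $\kappa(q)\ge D^2$, and (A.3) gives both bounds.

Finally, let $p=(f_1+f_2)/2$. Gibbs's inequality and $p\ge f_j/2$ give $H_j\le-\int f_j\log p\le H_j+\log2$. The variance of $\log p$ is at least the variance of its two conditional means, which proves the last claim. ∎

### A.6 Proof of Theorem 5

*(a) implies (b).* Relabel the free coordinates as $1,\dots,n$, and let $p$ be the conditional target. Put
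$$r_k(x)=2^{k-n}Z(x_1,\dots,x_k)/Z,$$
so that $r_n=p$ and $r_0=\nu$.

Form a ladder from $\delta_z$ by randomizing coordinates $n,n-1,\dots,1$ in turn, each during an interval of length $1/n$. Within its interval, a coordinate is flipped with probability $t=v^2/2$, where $v$ runs linearly from 0 to 1. Then $\mathcal I(u)=2n^2/(1-t)\le4n^2$. By (A.7) and (A.8), we may take $T_0=n$ and $\ell^2=4n^3$.

With $\mu=p$, we have $\bar f_u=(1-v^2)r_k+v^2r_{k-1}$ during the interval of coordinate $k$. Choosing $F(0)=\rho=1/2$ and $a=1/3$ gives
$$q=\frac13\Big\{p+\nu+\frac1{3n}\sum_{k=1}^n(2r_k+r_{k-1})\Big\},\qquad p\le3q,\qquad T(q)\le n+8n^3.$$

The value $q(x)$ is a nonnegative combination of ratios of the sums in (a). By taking medians of repeated runs of the FPRAS, we can compute in polynomial time an estimate $\tilde q(x)$ that is within a factor of 2 of $q(x)$, except with probability $\delta2^{-n}$. Clip it to $[2^{-n}/6,2]$.

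Draw the random bits once, and use the same bits for every $x$. This gives a circuit of polynomial size that, with probability at least $1-\delta$, is accurate at all $x$ simultaneously. Partition by $\lfloor\log_2\tilde q(x)\rfloor$, which takes $O(n)$ values, and use the weights $2^{\lfloor\log_2\tilde q(x)\rfloor}$. These lie between $q/4$ and $2q$. After normalization, $p\le24\hat q$ and $T(\hat q)\le8(n+8n^3)$.

*(b) implies (a).* The weights have polynomially many digits, so $\log(1/\min\hat q)$ is polynomial in $N$. The lazy Metropolis chain, started anywhere, therefore gives samples from $\hat q$ with any inverse polynomial total variation error in polynomial time.

The importance weights are polynomially bounded. By Hoeffding's inequality, the ratio estimator based on polynomially many independent runs estimates the marginal probabilities of the first free coordinate within $\varepsilon/(20n)$, with failure probability at most $1/(8n)$. Fix that coordinate at the value with the larger estimate, and repeat, calling the algorithm in (b) with $\delta=1/(8n)$ each time.

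With probability at least $3/4$, all of these steps succeed. Every selected conditional probability is then at least $1/3$ and is estimated with relative error at most $3\varepsilon/(20n)$. Dividing $p_0$ at the final configuration by the product of the estimates gives the required approximation, as in Jerrum, Valiant, and Vazirani (1986).

Use the estimate $1/2$ whenever all sampled weights vanish. If the original sum is 0, then $p_0$ vanishes at the final configuration, and the output is 0. ∎
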